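# How Many States Must a Structure-Preserving Opinion Pool Consult?

Claude

*Autonomous unpublished manuscript*

## Abstract

Pennock and Wellman showed that a unanimous, nondictatorial opinion pool cannot preserve independence among events if it computes the weight of each state from the agents' probabilities for that state alone. We ask how far this limitation extends when each weight may depend on $k$ adaptively chosen states. Consider $m$ binary events, two or more agents with strictly positive beliefs, and unanimous pools that treat the agents symmetrically. To preserve all commonly held pairwise independencies exactly, such a pool needs $k\ge 2^{m/2-9}$. An explicit, though discontinuous, pool achieves $k\le 6m2^{m/2}$. To preserve all commonly held Bayesian network topologies, it needs $k=\Omega(2^m/m^4)$, which is optimal up to the polynomial factor. Markov independencies, by contrast, are known to require only $k=1$.

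## 1 Introduction

Imagine that you hold risk models from several vendors, and that each model will report the probability of any fully specified scenario. You would like to sample from a consensus of the models, for which it is enough to compute an unnormalized weight for any given scenario. You would also like the consensus to respect the independencies that all of the vendors endorse. How many scenarios must you look up to compute one weight?

The usual pooling formulas look up just one. Pennock and Wellman [1999], building on Genest and Wagner [1987], proved that this is too few for event independence, unless one agent is a dictator. They also proved that it suffices for Markov independence. Their results leave open whether a pool that examined a few more states could avoid the difficulty.

We show that exponentially many states are needed, and we find the exponents. The table bounds the least number of states per weight, for unanimous and anonymous pools over $m$ binary events. The constants do not depend on the number of agents.

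| Structure preserved | Lower bound | Upper bound |
|---|---|---|
| Markov independencies (known) | $1$ | $1$ |
| Independence of one fixed pair | $2^{m/2-9}$ | $6\cdot 2^{m/2}$ |
| All pairwise independencies | $2^{m/2-9}$ | $6m2^{m/2}$ |
| All Bayesian network topologies | $\Omega(2^m/m^4)$ | $2^m$ |
| Topologies with at most $q\ge2$ parents per node (positive consensus) | $\Omega(2^q/q^4)$ | $O(m^3 2^q)$ |

The exponent $1/2$ may be surprising. Whether two events are independent depends on every state, yet a pool can maintain their independence while each weight sees a vanishing fraction of the states. Maintaining network topologies permits no such saving.

Section 2 defines the model and reviews earlier work. Section 3 proves the lower bound for event independence, and Section 4 gives the nearly matching construction. Section 5 treats Bayesian networks.

## 2 Background: Pools and the Information They Use

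### 2.1 Aggregation properties

There are $n\ge2$ agents and $m\ge2$ binary events $A_1,\dots,A_m$. The states form the set $\Omega=\{-1,1\}^m$, of size $M=2^m$, where $\omega_j=1$ means that $A_j$ occurs. A *profile* is a list $\Pr_1,\dots,\Pr_n$ of strictly positive distributions on $\Omega$. A pool $f$ maps each profile to a consensus distribution $\Pr_0$. We assume no continuity or other regularity.

**Property 1 (Unanimity (UNAM))** *If all agents hold the same belief, then $\Pr_0$ is that belief.*

**Property 2 (Anonymity (ANON))** *Permuting the agents does not change $\Pr_0$.*

**Property 3 (Event independence preservation (EIPP))** *If $A_j$ and $A_l$ are independent for every agent, then they are independent under $\Pr_0$.*

**Property 4 (Topology preservation (TPP))** *If every agent's belief factors according to a directed acyclic graph (DAG), then so does $\Pr_0$.*

A statement "$A_j$ is independent of $A_l$ given the events in $S$" is the only constraint of a suitable DAG. List $S$ first, then $A_j$, then $A_l$, then the other events, and draw every forward arc except $A_j\to A_l$. Thus TPP preserves every such statement, and it implies EIPP.

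To *inspect* a state $x$ is to learn $(\Pr_1(x),\dots,\Pr_n(x))$.

**Property 5 (Proportional dependence on $k$ states ($k$-PDS))** *For each $\omega$ there is a deterministic procedure that inspects at most $k$ states, possibly adaptively, and returns a weight $g_\omega\ge0$. On every profile, $\Pr_0(\omega)=g_\omega/\sum_x g_x$.*

The procedures may differ from state to state, and they may perform any computation. A pool with $k=0$ is constant and violates UNAM, so we take $k\ge1$.

### 2.2 Related work

The property PDS of Pennock and Wellman is the case of 1-PDS in which the weight of $\omega$ is a fixed function of the probabilities of $\omega$. Their Proposition 1 says that, with at least three events, PDS, UNAM and EIPP force a dictatorship. It sharpens the theorem of Genest and Wagner [1987], which assumes that independence is preserved for arbitrary sets of states. Their Proposition 3 says that the logarithmic opinion pool (LogOP) preserves Markov independencies. With equal weights, this gives the first row of our table. Lehrer and Wagner [1983] and Bradley et al. [2014] describe related conflicts for linear and eventwise pooling.

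Social choice theorists have asked the analogous question about Arrow's independence axiom, by allowing a collective judgment to depend on additional alternatives or issues [Blau, 1971, Campbell and Kelly, 2000, Dietrich, 2015]. We know of no earlier lower bound for independence-preserving pools that allows more than one state per weight.

Several of our tools are borrowed. Section 3 extracts a linear function from typical values, as in the linearity test of Blum et al. [1993]. Section 5 uses polynomial symmetrization [Minsky and Papert, 1969], the decisive-coalition argument of Arrovian social choice, and an adaptation of the rational degree argument of Kothari et al. [2026].

## 3 Event Independence: Examples and Lower Bounds

### 3.1 Selecting an agent

**Example 1 (Selection)**

Fix a state $\omega^\circ$. Let the consensus be the belief of the agent who gives $\omega^\circ$ the highest probability, with ties broken by index. This pool satisfies 2-PDS, UNAM and TPP, and no agent dictates on all profiles. So the impossibility theorem, read literally, already fails at $k=2$.

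To obtain an anonymous pool, fix an ordered list $\Lambda$ of states. Retain the agents whose probabilities on $\Lambda$ are lexicographically largest, and average their beliefs. This pool $f_\Lambda$ satisfies UNAM, ANON and $(|\Lambda|+1)$-PDS. When $\Lambda=\Omega$, it satisfies TPP and $M$-PDS. □

The first pool does have a dictator whenever the agents agree about $\omega^\circ$. We show that a local dictatorship of this sort is unavoidable until $k$ is of order $\sqrt M$.

### 3.2 Sparse disagreement

In this section we measure probabilities in units of $1/M$, so the uniform belief gives each state the value 1. The four *cells* $c=(c_1,c_2)$ are the sets of states with $(\omega_1,\omega_2)=c$. Let $\chi(c)=(1,c_1,c_2,c_1c_2)$. These four vectors form an orthogonal basis of $\mathbb R^4$. The *moment vector* of the weights is
$$W=(W_0,W_1,W_2,W_{12})=\sum_\omega g_\omega\,\chi(\omega_1,\omega_2).$$
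The events $A_1$ and $A_2$ are independent in the consensus exactly when
$$Q(W):=W_0W_{12}-W_1W_2=0.$$

A *pattern* of length $s$ is a list of entries $(c^l,v^l)$, where $c^l$ is a cell and $v^l\in(-1,1)^n$. It is *balanced* if $\sum_l v^l=0$. A random *placement* draws states $x_l\in c^l$ uniformly and independently. To *apply* entry $l$ to a base profile, add $v^l$ to the agents' probabilities for $x_l$. Applying a balanced pattern at distinct states to the uniform profile yields a legal profile.

We also run the procedures on arrays that are not profiles. A procedure that receives answers consistent with no profile simply stops and returns 0. Let $W^\circ$ be the moment vector at the base profile. Let $\varphi(x,v)$ be the change in $W$ caused by adding $v$ at the single state $x$.

Fix a reference state $\omega^\circ$, and call a placement *clean* if both of the following hold.

1. The $x_l$ are distinct, and none of them equals $\omega^\circ$ or is inspected by the procedure for $\omega^\circ$ on the base profile.
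2. There is no procedure and no pair $l\ne l'$ such that the procedure inspects $x_l$ on the base profile, and inspects $x_{l'}$ either on the base profile or after entry $l$ alone is applied.

Put $\theta=34k^2/M$.

**Lemma 1** *For any base profile, a placement of a pattern of length $s$ is clean with probability at least $1-s^2\theta$. For a clean placement, applying any subset $I$ of the entries gives*
$$W=W^\circ+\sum_{l\in I}\varphi(x_l,v^l).\tag{1}$$

**Proof.** Each cell has $M/4$ states. So the first condition fails with probability at most $(2s(s-1)+8sk)/M$, and the second with probability at most $M\,s(s-1)(4k/M)(8k/M)$. The sum is at most $s^2\theta$.

Consider one procedure and a clean placement. If its base run inspects no $x_l$, then no subset of the entries affects it. Otherwise its base run inspects exactly one $x_l$, and its run with entry $l$ applied inspects no other placed state. Its output then depends only on whether $l\in I$. In both cases its weight is additive over the entries, and summing over the procedures gives (1). □

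**Proposition 1** *Let $f$ satisfy UNAM and $k$-PDS, and preserve the independence of $A_1$ and $A_2$. Then there is an agent $d$ with the following property. If any balanced pattern of length $s$ is placed at random and applied to the uniform profile, then with probability at least $1-2^{15}s^2k^2/M$ the result is a profile whose consensus distribution on $(A_1,A_2)$ is exactly agent $d$'s.*

*If $f$ also satisfies ANON, then $k\ge2^{m/2-9}$.*

**Proof.** We may assume that $916\,\theta<1$, since otherwise the probability bound is vacuous and the bound on $k$ holds.

Multiply all weights by a constant so that they equal 1 on the uniform profile. Then $W^\circ=(M,0,0,0)$. Under a clean placement, $g_{\omega^\circ}$ remains 1. So whenever the applied entries produce a unanimous profile, UNAM forces the weights to equal the common belief.

*Step 1: disagreement within a cell has no effect.* Take a balanced pattern of at most three entries, all in one cell, and let $\Phi=\sum_l\varphi(x_l,v^l)$. We claim that $\Phi=0$ with probability at least $1-225\theta$.

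For each nonzero $(a,b)\in\{0,1\}^2$, append a *test* of four entries, one per cell. The entry in cell $c$ adds $(ac_1+bc_2+abc_1c_2/M)/4$ for every agent. The test for $(0,0)$ is empty. Applied alone, a test gives a unanimous profile with moment vector $(M,a,b,ab/M)$, so every agent holds $A_1$ and $A_2$ independent. Applying the original entries as well changes no agent's distribution on $(A_1,A_2)$.

The extended pattern has at most 15 entries. If its placement is clean, then (1) and independence preservation give
$$0=Q\big((M,a,b,ab/M)+\Phi\big)=\frac{\Phi_0}{M}ab-\Phi_2a-\Phi_1b+(M+\Phi_0)\Phi_{12}-\Phi_1\Phi_2$$
for all $(a,b)\in\{0,1\}^2$. Hence $\Phi_0=\Phi_1=\Phi_2=0$, and then $\Phi_{12}=0$.

*Step 2: typical effects are linear.* For independent uniform states $x,y$ of a cell $c$, Step 1 gives $\varphi(x,v)=-\varphi(y,-v)$ with probability at least $1-225\theta$. Fixing the best $y$, we see that $\varphi(x,v)$ takes a single value $\varphi_c(v)$ with at least this probability. Since $4\cdot225\theta<1$, Step 1 with three entries yields
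$$\varphi_c(v)+\varphi_c(v')+\varphi_c(v'')=0\quad\text{whenever }v+v'+v''=0.$$
As $\varphi_c(0)=0$, the function $\varphi_c$ is odd and additive on the cube $(-1,1)^n$. Both $W^\circ\pm\varphi_c(v)$ are moment vectors of nonnegative weights, so each coordinate of $\varphi_c(v)$ is at most $2M$ in absolute value. A bounded solution of Cauchy's equation on a cube is linear.

We can therefore write $\varphi_c(v)=\sum_i v_iL_i\chi(c)$ for linear maps $L_i:\mathbb R^4\to\mathbb R^4$. For a balanced pattern, let $D_i=\sum_l v^l_i\chi(c^l)$ be the change in agent $i$'s own moment vector. With probability at least $1-(s^2+225s)\theta$, the placement is clean and
$$W=W^\circ+\sum_iL_iD_i.\tag{2}$$

*Step 3: one agent supplies the whole effect.* Any sufficiently small vectors $D_i$ with first coordinate zero arise from a balanced pattern of length four. Since $916\theta<1$, some clean placement of that pattern satisfies (2). Take $D_i=M(0,a_i,b_i,a_ib_i)$, and write $\sum_iL_iD_i=M(T,X,Y,Z)$. Each of $T,X,Y,Z$ is a linear combination of the monomials $a_i$, $b_i$ and $a_ib_i$. Independence preservation gives the polynomial identity
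$$(1+T)Z=XY.\tag{3}$$
By UNAM, $(T,X,Y,Z)=(0,a,b,ab)$ on the diagonal, where all $a_i=a$ and all $b_i=b$.

The linear terms of (3) show that $Z=\sum_i\gamma_ia_ib_i$, and the diagonal gives $\sum_i\gamma_i=1$. The quadratic terms show that $Z$ is the product of the linear parts of $X$ and $Y$. Such a product is a quadratic form of rank at most two, so exactly one $\gamma_d$ is nonzero. Thus $Z=a_db_d$. By unique factorization and the diagonal values, the linear parts of $X$ and $Y$ are $a_d$ and $b_d$.

Now set $a_d=0$ in (3). The polynomial $Y$ remains nonzero, so $X$ vanishes. Hence $X$ has no term $a_ib_i$ with $i\ne d$, and the diagonal excludes $a_db_d$ too. So $X=a_d$, likewise $Y=b_d$, and finally $T=0$.

The monomials are linearly independent, so $\sum_iL_iD_i=D_d$ for all vectors $D_i$ with first coordinate zero. Together with (2), this proves the first claim.

For the second claim, let $\Pi_i$ be the pattern of length two in which agent $i$ alone moves mass $1/2$ from cell $(-1,1)$ to cell $(1,1)$. Choose $i\ne d$, and give $\Pi_d$ and $\Pi_i$ the same placement. If $k<2^{m/2-9}$, the two failure probabilities sum to less than one. So for some placement, $\Pr_0(A_1)\ne1/2$ under $\Pi_d$, while $\Pr_0(A_1)=1/2$ under $\Pi_i$. These profiles are permutations of each other, contradicting ANON. □

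### 3.3 Responsiveness

Proposition 1 concerns agents who agree on most states. The lower bound is not just a matter of breaking ties, however. Say that agent $i$ is *heard on $A_1$* at a profile if $\Pr_0(A_1)$ changes under every sufficiently small revision of $\Pr_i$ that changes $\Pr_i(A_1)$, keeps $\Pr_i(A_2)$ fixed, and leaves the two events independent. Being heard on $A_2$ is defined symmetrically.

**Proposition 2** *Let $f$ satisfy $k$-PDS and preserve the independence of $A_1$ and $A_2$. Suppose that, at some profile where all agents hold this independence, one agent is heard on $A_1$ and a different agent is heard on $A_2$. Then $k\ge2^{m/2-8}$.*

**Proof.** Use this profile as the base, and let the agents be $i$ and $i'$. A *revision* by $i$ consists of four entries. The entry in cell $c$ adds $\delta c_1\Pr_i(\omega_2=c_2)$ for agent $i$ alone, where $\delta>0$ is small. Revisions by $i'$ are defined symmetrically. Take five of each kind. Any subset of them leaves the two events independent for every agent.

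If $k<2^{m/2-8}$, then $40^2\theta<1$ and a clean placement exists. Let $\Phi^1,\dots,\Phi^{10}$ be the effects of the revisions on $W$. Then $Q(W^\circ+\sum_{t\in I}\Phi^t)=0$ for every $I$. In terms of the bilinear form of $Q$, this gives
$$Q(\Phi^t)+2\langle W^\circ,\Phi^t\rangle=0,\qquad \langle\Phi^t,\Phi^{t'}\rangle=0\quad(t\ne t').$$
Pairwise orthogonal vectors with $Q\ne0$ are linearly independent, so there are at most four of them. Hence there are effects $\Phi$ and $\Psi$, one of each kind, such that $Q$ vanishes on the span of $W^\circ,\Phi,\Psi$.

View these vectors as $2\times2$ tables of cell weights, so that $Q$ is four times the determinant. Write $W^\circ=uv^{\mathsf T}$. The table $W^\circ+\Phi$ has rank one, gives a different probability to $A_1$, and has a singular sum with $W^\circ$. It therefore equals $u'v^{\mathsf T}$, with $u'$ not parallel to $u$. Likewise $W^\circ+\Psi=uv'^{\mathsf T}$, with $v'$ not parallel to $v$. The sum of these two tables is nonsingular, yet it lies in the span. □

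## 4 A Square-Root Pool for Event Independence

We return to ordinary probability units. Let $\bar P$ be the linear opinion pool (LinOP) with equal weights. Let $\mu_j$ be the mean of $\omega_j$ under $\bar P$, and let $\mu_j+d_{ij}$ be its mean under $\Pr_i$. Let $C_{jl}$ be the average of the agents' covariances of $\omega_j$ and $\omega_l$.

**Example 2 (The error made by the LinOP)**

Expanding the definitions gives
$$\sum_\omega\bar P(\omega)\,\omega_j\omega_l=\mu_j\mu_l+C_{jl}+\frac1n\sum_id_{ij}d_{il}.\tag{4}$$
The last term is what destroys independence. It is quadratic in the agents' probabilities, so it is a sum of pieces that each involve only two states. □

No single procedure needs to compute the whole error. There are $M$ procedures and $M^2$ pairs of states, and a procedure that inspects about $\sqrt M$ states can account for about $M$ pairs. The difficulty is to subtract the pieces while keeping every weight positive.

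**Proposition 3** *There is a pool with strictly positive values that satisfies UNAM, ANON, EIPP and $k$-PDS with $k\le6m2^{m/2}$. If all of the agents' state probabilities lie within $1/(mM)$ of $1/M$, then its consensus has means $\mu_j$ and covariances $C_{jl}$. If only the independence of $A_1$ and $A_2$ must be preserved, then $k\le6\cdot2^{m/2}$ suffices.*

**Proof.** Regard $\Omega$ as a group under coordinatewise multiplication. It has a subgroup $\Gamma$ of size at most $4m^2$ on which every product of one to four distinct coordinates sums to zero. This is the BCH construction of four-wise independent bits [Alon et al., 1986]. Explicitly, take distinct nonzero elements $\xi_j$ of a field $F$ of characteristic two with $m<|F|\le2m$, and let
$$\Gamma=\big\{\big((-1)^{\operatorname{Tr}(x\xi_j+y\xi_j^3)}\big)_{j=1}^m : x,y\in F\big\}.$$
Larger subgroups inherit the property. Doubling $\Gamma$ if necessary, we may assume that $|\Gamma|\le8m^2$ and that $\Gamma$ has $R^2$ cosets for an integer $R$. The functions $1$, $\omega_j$ and $\omega_j\omega_l$ ($j<l$) are orthogonal on every coset.

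Label the cosets $T_{rr'}$, with $r,r'\in\{1,\dots,R\}$, and call $B_r=\bigcup_{r'}T_{rr'}$ a *row*. The procedure for a state in $T_{rr'}$ inspects $B_r\cup B_{r'}$. This is at most $2\sqrt{|\Gamma|M}\le6m2^{m/2}$ states.

For each row, define
$$\mu^r_j=\sum_{\omega\in B_r}\bar P(\omega)\,\omega_j,\qquad d^r_{ij}=\sum_{\omega\in B_r}\big(\Pr\nolimits_i(\omega)-\bar P(\omega)\big)\,\omega_j.$$
A row is *agreed* if all agents give the same probability to each of its states. It is *level* if all of their probabilities on it lie within $1/(mM)$ of $1/M$. Put $\tau_r=0$ if $B_r$ is agreed or level, and $\tau_r=K:=4mR$ otherwise.

For $\omega\in T_{rr'}$, set $g_\omega=\bar P(\omega)+h(\omega)$, where
$$h(\omega)=\frac1{|\Gamma|}\Big(\alpha+\sum_j\beta_j\omega_j+\sum_{j<l}\gamma_{jl}\omega_j\omega_l\Big),$$
$$\alpha=\frac{\tau_r+\tau_{r'}}R+\frac{\tau_r^2+\tau_{r'}^2}{2R}+[r\ne r']\,\tau_r\tau_{r'},\qquad
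\beta_j=\tau_r\mu_j^{r'},\qquad
\gamma_{jl}=-\frac1n\sum_id^r_{ij}d^{r'}_{il}.$$
These weights are symmetric in the agents, and $h=0$ on unanimous profiles.

*Independence.* By orthogonality, the sums of $h$, $h\omega_j$ and $h\omega_j\omega_l$ over $T_{rr'}$ are $\alpha$, $\beta_j$ and $\gamma_{jl}$. Let $t=\sum_r\tau_r$. Summing over all cosets and using (4), we get
$$\sum_\omega g_\omega=(1+t)^2,\qquad \sum_\omega g_\omega\omega_j=(1+t)\mu_j,\qquad \sum_\omega g_\omega\omega_j\omega_l=\mu_j\mu_l+C_{jl}.$$
The consensus therefore has means $\mu_j/(1+t)$ and covariances $C_{jl}/(1+t)^2$. This proves EIPP. If every row is level, then $t=0$, which gives the claim about means and covariances.

*Positivity.* There are three cases.

- If $\tau_r=K$ or $\tau_{r'}=K$, then $\alpha\ge K^2/(2R)=2mK$, while $|\beta_j|\le K$ and $|\gamma_{jl}|\le4$. So $|\Gamma|h\ge mK-2m^2>0$.
- If $\tau_r=\tau_{r'}=0$ and one of the two rows is agreed, then $h=0$.
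- Otherwise both rows are level. Each agent's sum $\sum_{\omega\in B_r}\Pr_i(\omega)\omega_j$ is within $1/(mR)$ of its value under the uniform belief. Hence $\frac1n\sum_i(d^r_{ij})^2\le(mR)^{-2}$, and the same holds for $r'$. By Cauchy–Schwarz, $|\gamma_{jl}|\le(mR)^{-2}$. Since $|\Gamma|R^2=M$, we get $|h|<1/(2M)\le\bar P(\omega)$.

For a single pair, keep only the terms with $j,l\in\{1,2\}$. Take for $\Gamma$ a subgroup of size 4 or 8 that contains the sign changes of the first two coordinates and has square index. The same proof then gives $k\le2\sqrt{8M}$. □

Near the uniform profile, this pool corrects the LinOP by removing its spurious covariances, and every agent is heard. So Proposition 2 is also tight up to a constant factor. Far from the uniform profile, the terms $\tau_r$ secure positivity crudely. They are discontinuous, and they shrink the means and covariances toward zero.

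## 5 Maintaining Bayesian Network Topologies

The construction above works because the error in (4) has degree two. We now show that no repair of low degree can maintain all topologies. Throughout this section, $m\ge3$ and $f$ satisfies UNAM, TPP and $k$-PDS.

### 5.1 Creating a dependence

A *site* is an assignment to $\omega_4,\dots,\omega_m$. There are $H=M/8$ sites, each containing eight states. Let $G$ be a group of agents, let $E=\{j,l\}\subset\{1,2,3\}$ be a pair, and let $\sigma=\pm1$. The *move* $(G,E,\sigma)$ at a site adds $\sigma\omega_j\omega_l/(2M)$ to $\Pr_i(\omega)$, for every $i\in G$ and every state $\omega$ of the site.

We always apply moves to the uniform profile, at distinct sites, so beliefs stay positive. An agent whose moves all concern $E$, with signs summing to $u$, has the distribution
$$\tfrac18\big(1+\tfrac{u}{2H}\,\omega_j\omega_l\big)\tag{5}$$
on the first three events. The consensus makes the pair $E$ dependent exactly when
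$$p_E=\Big(\sum g_\omega\Big)\Big(\sum g_\omega\omega_j\omega_l\Big)-\Big(\sum g_\omega\omega_j\Big)\Big(\sum g_\omega\omega_l\Big)$$
is nonzero.

A *batch* for $(G,E)$ consists of $s=2m+1$ moves $(G,E,+1)$ at distinct, uniformly random sites. It is *effective* if applying some subset of its moves makes $p_E\ne0$. Let $\pi(G,E)$ be the probability that a batch is effective. This measures the ability of $G$ to create a dependence that no other agent believes in.

Given a list of $L$ moves with assigned sites, let $z\in\{0,1\}^L$ record which of them are applied. Every weight is then a function of $z$. Its *degree* is the degree of the unique multilinear polynomial that represents it.

**Lemma 2** *Let $m\le L\le H$ and $kL\le mH/100$. Assign distinct, uniformly random sites to a fixed list of $L$ moves. With probability at least $1-4^{-m}$, every $g_\omega$ has degree at most $m$, and so every $p_E$ has degree at most $2m$.*

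**Proof.** Fix $\omega$ and a string $a\in\{0,1\}^m$. Simulate the procedure for $\omega$, treating the move at the $t$-th occupied site it encounters as applied if and only if $a_t=1$. Stop when it encounters the $m$-th occupied site.

Given the history, each newly visited site is occupied with probability at most $L/(H-k)\le2L/H$. So the simulation encounters $m$ occupied sites with probability at most
$$\binom km(2L/H)^m\le\big(2ekL/(mH)\big)^m.$$
A union bound over the $4^m$ choices of $\omega$ and $a$ gives at most $(8e/100)^m\le4^{-m}$.

Outside this event, every procedure visits fewer than $m$ occupied sites, whatever $z$ may be. Its output is then computed by a decision tree of depth less than $m$ in the variables $z$, and its degree is at most that depth. □

The next lemma shows that the ability to create a dependence must reside somewhere.

**Lemma 3** *Suppose that $4s\le H$ and $4sk\le mH/100$. For every pair $E$ and every partition of the agents into three possibly empty groups,*
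$$\pi(G_1,E)+\pi(G_2,E)+\pi(G_3,E)\ge1-4^{-m}.$$

**Proof.** Take a batch for each $(G_t,E)$, together with a fourth list of $s$ moves on $E$, of sign $-1$, made by all agents. Place the $4s$ moves at distinct random sites. If the inequality fails, then some placement satisfies the conclusion of Lemma 2 and has all three batches ineffective. Fix such a placement.

Let $F(u_1,u_2,u_3,u_4)$ be the average of $p_E$ over all ways of applying exactly $u_t$ moves from the $t$-th list. A product of $r$ distinct variables from that list averages to $\binom{u_t}{r}/\binom sr$. So $F$ is a polynomial of total degree at most $2m$.

Since the batches are ineffective, $F$ vanishes at the points $0,\dots,s$ of each of the first three coordinate axes. It also vanishes at $(u,u,u,u)$ for $u=0,\dots,s$, because every agent's signs then sum to zero, and (5) and EIPP apply. As $s>2m$, it vanishes identically on these four lines. Their directions span $\mathbb R^4$, so the gradient of $F$ at the origin is zero.

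On the fourth axis the profile is unanimous. By UNAM and (5),
$$F(0,0,0,u)=-\frac u{2H}\,\psi(u),\qquad u=0,\dots,s,$$
where $\psi(u)$ is the corresponding average of $(\sum_\omega g_\omega)^2$. The polynomial $\psi$ has degree at most $2m$, and $\psi(0)>0$. The two sides have degree at most $2m+1$ and agree at $2m+2$ points, so they are the same polynomial. Its derivative at zero is nonzero, a contradiction. □

### 5.2 Two groups cannot both create dependence

We need a way to pass from $pq=0$ to $p=0$ or $q=0$ for functions on the Boolean cube. The following proof adapts Section 3 of Kothari et al. [2026], which builds on arguments of Nisan and Szegedy [1994] and of Nisan and Smolensky (see Buhrman and de Wolf [2002]). It uses Markov's inequality: a polynomial of degree at most $\Delta$ that is bounded by 1 in absolute value on $[0,1]$ has derivative at most $2\Delta^2$ in absolute value there.

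**Lemma 4** *Let $p,q:\{0,1\}^L\to\mathbb R$ have degree at most $\Delta$, and suppose that $pq$ is identically zero. Then setting some at most $2\Delta^4$ variables to zero makes $p$ or $q$ identically zero.*

**Proof.** Suppose that neither function is zero, so that $p$ is not constant. Let $z$ maximize $|q|$. Then $p(z)=0$.

Choose a maximal family of pairwise disjoint monomials of top degree in $p$, and let $b$ be its size. Fixing the variables outside one such monomial to their values in $z$ leaves a nonconstant polynomial. Hence the monomial contains a block of variables whose flip makes $p$ nonzero, and therefore makes $q$ zero.

Flip each of the $b$ blocks independently with probability $y$, and let $r(y)$ be the expected value of $q/q(z)$. Then $r$ has degree at most $\Delta$, satisfies $|r|\le1$ on $[0,1]$, and has $r'(0)=-b$. So $b\le2\Delta^2$.

By maximality, the at most $2\Delta^3$ variables in the family meet every monomial of top degree. Setting them to zero lowers the degree of $p$. After at most $\Delta$ such rounds, either $q$ is zero or $p$ is constant. In the latter case, one of the two is again zero. □

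**Lemma 5** *For every $\varepsilon>0$ there are $c>0$ and $m_0$ such that the following holds when $m\ge m_0$ and $k\le cM/m^4$. If $G,G'$ are disjoint groups and $E\ne E'$, then $\pi(G,E)<\varepsilon$ or $\pi(G',E')<\varepsilon$.*

**Proof.** Suppose that both probabilities are at least $\varepsilon$. Put $\Delta=2m$, and independently draw $\lceil4\Delta^4/\varepsilon\rceil$ batches for each of $(G,E)$ and $(G',E')$. There are $L=O(m^5/\varepsilon)$ moves in total.

As $m$ grows, the following events have probability tending to one.

- All $L$ sites are distinct, since $L^2/H\to0$.
- More than $2\Delta^4$ batches of each kind are effective, by Chebyshev's inequality.
- Both $p_E$ and $p_{E'}$ have degree at most $\Delta$. This follows from Lemma 2, conditionally on distinctness, once $c$ is a small enough multiple of $\varepsilon$.

Fix a placement for which all three hold, and write $E=\{j,l\}$ and $E'=\{j',l\}$. Whichever moves are applied, no agent takes part in moves of both kinds. By (5), every agent holds $A_j$ and $A_{j'}$ to be independent, both marginally and given $A_l$. By TPP, so does the consensus.

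Conditional means are affine in the binary variable $\omega_l$. The two independencies therefore give the weak transitivity identity [Pearl, 1988]
$$\operatorname{Cov}(\omega_j,\omega_l)\operatorname{Cov}(\omega_{j'},\omega_l)=\operatorname{Var}(\omega_l)\operatorname{Cov}(\omega_j,\omega_{j'})=0.$$
Thus $p_Ep_{E'}$ is identically zero. By Lemma 4, forbidding at most $2\Delta^4$ moves makes one factor identically zero. But some effective batch of each kind contains no forbidden move, a contradiction. □

**Proposition 4** *For every $\varepsilon\in(0,1/4]$ there is $c>0$ with the following property. If $f$ satisfies UNAM, TPP and $k$-PDS with $k\le c2^m/m^4$, then there is an agent $d$ such that, for every pair $E\subset\{1,2,3\}$,*
$$\pi(\{d\},E)\ge1-2\varepsilon,\qquad \pi(G,E)<\varepsilon\ \text{ for every group } G \text{ not containing } d.$$
*In particular, UNAM, ANON and TPP together require $k=\Omega(2^m/m^4)$.*

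**Proof.** Since $k\ge1$, taking $c$ small excludes all small values of $m$. So we may assume that Lemmas 3 and 5 apply, and that $4^{-m}\le\varepsilon$.

Call a group *strong* if $\pi(G,E)\ge\varepsilon$ for some $E$. The empty group is not strong. We claim that exactly one part of any partition into three groups is strong. By Lemma 3, for each pair $E$ some part has $\pi\ge1/4\ge\varepsilon$. If two parts were strong, Lemma 5 would force them to be strong on the same pair. Choose a different pair, and a part with $\pi\ge\varepsilon$ on it. That part is distinct from at least one of the two, contradicting Lemma 5.

Let $G$ be a minimal strong group. Its complement is not strong. If $G$ could be split into two nonempty parts, one of them would be strong. So $G=\{d\}$ for some agent $d$.

Any group not containing $d$ belongs to a partition along with $\{d\}$, and so it is not strong. Applying Lemma 3 to $\{d\}$, its complement and the empty group gives $\pi(\{d\},E)\ge1-4^{-m}-\varepsilon$.

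Under ANON, all single agents have the same value of $\pi$. Taking $\varepsilon=1/4$ then gives a contradiction. □

### 5.3 Sparse topologies

The DAGs used above are dense. For sparse DAGs, the required number of inspections matches the size of a conditional probability table, up to factors polynomial in $m$.

**Corollary 1** *Let $2\le q<m$. Among pools with strictly positive values that satisfy UNAM and ANON and preserve every DAG with at most $q$ parents per node, the least possible $k$ is $\Omega(2^q/q^4)$ and $O(m^32^q)$.*

**Proof.** For the lower bound, define a pool on $q+1$ events as follows. Extend each belief by independent fair events, apply $f$, and condition on a fixed outcome of the added events. This pool inherits UNAM, ANON and $k$-PDS. It satisfies TPP, since a DAG on $q+1$ nodes together with isolated nodes has at most $q$ parents per node. Now apply Proposition 4.

For the upper bound, we choose the list $\Lambda$ in Example 1. Fix a DAG with at most $q$ parents per node. The logarithm of any belief that factors according to it lies in the span $V$ of the products $\prod_{j\in S}\omega_j$, where $S$ ranges over subsets of the families of the DAG. The dimension $v$ of $V$ is at most $m2^{q+1}$.

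Let $U\subseteq V$ have dimension $u$. The orthogonal projection onto $U$ has trace $u$. Its diagonal entries are at most those of the projection onto $V$, which all equal $v/M$. So on at least a $u/v$ fraction of the states, some member of $U$ is nonzero.

It follows that after $N$ uniformly random states have been drawn, the subspace of $V$ vanishing on them has expected dimension at most $v(1-1/v)^N$. There are at most $2^{m^2}$ DAGs. Hence some list $\Lambda$ of $O(m^32^q)$ states makes this subspace zero for every DAG under consideration.

If the agents share such a DAG, then those retained by $f_\Lambda$ agree on $\Lambda$, and so they have identical beliefs. The consensus is that belief. □

## 6 Conclusions

Pennock and Wellman separated Markov independence from event independence by what a pool can do with one state per weight. Counting states reveals three levels. For unanimous, anonymous pools, Markov independence costs one state, pairwise independence costs about the square root of the number of states, and maintaining every Bayesian network topology costs nearly all of them. The last two statements are tight up to factors polynomial in the number of events.

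The lower bounds concern exact preservation, with beliefs accessed one state at a time. They do not apply to a pool that is handed the agents' conditional probability tables. We leave open whether a continuous pool can attain the square-root bound on all positive profiles, and whether a single conditional independence can already force a cost of $2^{m-o(m)}$.
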